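# Weighted and Generic Criteria for Finite Convergence in Variational Inequality Problems without Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Wang and Zhang proved that, under augmented weak sharpness of the solution set, a feasible sequence of a variational inequality problem converges finitely exactly when the norms $r_k$ of its projected gradients tend to zero. We give two criteria for problems that need not be sharp. The first uses a sharpness defect $\ell$. A feasible sequence with $\|x^{k+1}-x^k\|\le t_kr_k$ and $0\le\ell t_k<1$ converges finitely if and only if $r_k=o(\prod_{j<k}(1-\ell t_j))$. Augmented weak sharpness gives $\ell=0$, where no step condition is needed and the earlier theorem is recovered, while every $L$-Lipschitz problem on a polyhedron has defect $L$. The second criterion concerns explicit projection schemes with constant step size, for real analytic mappings and polyhedral feasible sets. For almost every translation, tilt and step size, a bounded run with $r_k\to0$ either stops at a vertex or converges, without terminating, to an attracting non-vertex solution. This determines exactly when the unweighted criterion is generically valid in that setting.

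**Keywords:** variational inequality problem; feasible solution sequence; sharpness defect; projection method; finite convergence

## 1. Introduction

Variational inequalities describe the first-order conditions of constrained optimization, complementarity problems and games. Given a nonempty closed convex set $S\subset\mathbb R^n$ and a mapping $F:S\to\mathbb R^n$, the problem $VIP(F,S)$ asks for $\bar x\in S$ with
$$\langle F(\bar x),y-\bar x\rangle\ge0,\qquad\forall y\in S.$$
Its solution set is denoted by $\bar S$. A sequence $\{x^k\}_{k\ge0}\subset S$ *converges finitely* if $x^k\in\bar S$ for all large $k$.

Burke and Moré [2] showed, for smooth programs, that a sequence tending to a strongly non-degenerate point converges finitely exactly when its projected gradients tend to zero. Burke and Ferris [3] treated weak sharp minima. Marcotte and Zhu [4] and Xiu and Zhang [5] carried the criterion over to variational inequalities, and further results under weak sharpness appear in [6]. Zhao, Wang and Zhang (Theorem 4 in [1]) proved the criterion under augmented weak sharpness, and Wang, Zhao, Song and Hu [7] extended this to equilibrium problems. Without sharpness, the theory of identification [8,9] places the iterates on a face or another identifiable set, but in general not in $\bar S$.

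However, sharpness is a severe restriction, and it is natural to ask what remains of the criterion without it. We give two answers.

The first is independent of the algorithm and contains Theorem 4 in [1]. For sequences whose steps are short relative to the projected gradient, the criterion holds with an explicit weight determined by a sharpness defect (Theorem 3). A finite defect is automatic for Lipschitz mappings on polyhedra. It is also automatic for convex constraints with Lipschitz gradients, given a Slater point and a bounded solution set (Theorem 2). Theorem 4 locates the step bound beyond which no weight works.

The second answer (Theorems 5 and 6) says exactly when the weight can be dropped for almost every perturbation of the problem and almost every step size. It is restricted to polyhedra, analytic mappings and explicit schemes with constant step size.

The second answer is related to the avoidance of unstable fixed points [10]. The usual argument needs preimages of null sets under the iteration to be null, which fails for projections. Davis and Drusvyatskiy [11] therefore relax the iteration, and [12] adds noise. We leave the iteration unchanged and translate the mapping along the limiting face. From Muşat and Boumal [13] we borrow the use of Fubini's theorem in the step size, applied to countably many compositions. For finite games, Flokas et al. [14] showed that mixed equilibria are not asymptotically stable under regularized learning, and Zhang, Ren and Li [15] proved local finite convergence of gradient play near strict equilibria.

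Section 2 introduces the defect and the notions needed on polyhedra. Section 3 proves the criteria, and Section 4 concludes.

We now fix the notation. The closed unit ball is $B$. For a set $C$, the symbols $P_C$, $T_C$, $N_C$, $\hat N_C$, $C^\circ$ and $\operatorname{ri}C$ denote the projection, tangent cone, normal cone, regular normal cone, polar cone and relative interior. The spectral radius is $\rho(\cdot)$, and "null" refers to Lebesgue measure. By Moreau's decomposition, for $x\in S$,
$$r(x):=\|P_{T_S(x)}(-F(x))\|=\operatorname{dist}(-F(x),N_S(x))=\max_{d\in T_S(x)\cap B}\langle-F(x),d\rangle.\tag{1}$$
Thus $r(x)=0$ exactly when $x\in\bar S$. We write $r_k=r(x^k)$. The classical criterion is
$$\lim_{k\to\infty}r_k=0.\tag{2}$$

## 2. The Sharpness Defect of Solution Sets

We first recall the hypothesis of [1].

**Definition 1** ([1])**.** *Let $\bar S$ be nonempty and closed, let $\{x^k\}\subset S$, and put $K=\{k\mid x^k\notin\bar S\}$. The set $\bar S$ is augmented weak sharp relative to $\{x^k\}$ if $K$ is finite, or if there are $H:\bar S\to2^{\mathbb R^n}$ and $\alpha>0$ such that:*

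*(a) $\alpha B\subset H(z)+[T_S(z)\cap\hat N_{\bar S}(z)]^\circ$ for all $z\in\bar S$;*

*(b) for all choices of $z^k\in P_{\bar S}(x^k)$ and $v^k\in H(z^k)$,*
$$\limsup_{k\in K,\,k\to\infty}\frac{\langle F(x^k)-v^k,x^k-z^k\rangle}{\|x^k-z^k\|}\ge0.$$

Our notion disregards the indices at which $r_k$ is small compared with the remaining length of the sequence.

**Definition 2.** *Let $\ell\ge0$ and $\{x^k\}\subset S$. With the convention $0\cdot\infty=0$, put*
$$s_k=\sum_{j\ge k}\|x^{j+1}-x^j\|\in[0,\infty],\qquad K_\ell=\{k\mid r_k>\ell s_k\}.$$
*We say that $\bar S$ has defect $\ell$ relative to $\{x^k\}$ if $K_\ell$ is finite or $\limsup_{k\in K_\ell,\,k\to\infty}r_k>0$.*

**Example 1.** *Take the problem of Example 1 in [1], with $F(x)=(\cos x_1,e^{x_2})$ and $S=[0,\frac\pi2]\times[0,\infty)$. For $x^k=(\frac\pi2-2^{-k},0)$ we have $0<r_k=\sin2^{-k}\to0$. By Theorem 4 in [1], $\bar S$ is not augmented weak sharp relative to this sequence. It has defect $1$, because $r_k\le2^{-k}=s_k$.*

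**Theorem 1.** *If $\bar S$ is augmented weak sharp relative to $\{x^k\}$, then it has defect $0$ relative to $\{x^k\}$.*

**Proof of Theorem 1.** We have $K_0=K$. Suppose this set is infinite. For $k\in K$, choose $z^k\in P_{\bar S}(x^k)$ and put $d^k=(x^k-z^k)/\|x^k-z^k\|$. Then $d^k\in T_S(z^k)\cap\hat N_{\bar S}(z^k)$ and $-d^k\in T_S(x^k)$. Applying (a) to $\alpha d^k$ gives $v^k\in H(z^k)$ with $\langle v^k,d^k\rangle\ge\alpha$. By (1),
$$r_k\ge\langle F(x^k),d^k\rangle\ge\alpha+\langle F(x^k)-v^k,d^k\rangle.$$
So (b) gives $\limsup_{k\in K}r_k\ge\alpha$. □

**Remark 1.** *Theorem 1 and its proof are a restatement of Theorem 4 in [1]. The new case is $\ell>0$, in which the hypothesis follows from ordinary smoothness of the data.*

**Theorem 2.** *Let $F$ be $L$-Lipschitz on $S$, with $L>0$. In each of the following cases, $\bar S$ has defect $\ell$ relative to every feasible sequence.*

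*(a) $S$ is a polyhedron and $\ell=L$.*

*(b) $S=\{x\in C\mid g_i(x)\le0,\ i=1,\dots,m\}$, where $C$ is a polyhedron and each $g_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, with $\nabla g_i$ being $L_i$-Lipschitz on $S$. There are $\hat x\in C$ and $M\ge0$ with $g_i(\hat x)<0$ for all $i$ and $\langle F(z),\hat x-z\rangle\le M$ for all $z\in\bar S$, and*
$$\ell=L+M\max_i\frac{L_i}{|g_i(\hat x)|}.$$
*Such an $M$ exists whenever $\bar S$ is bounded.*

**Proof of Theorem 2.** We prove (b). The same argument with all terms involving the $g_i$ omitted proves (a).

Suppose that $K_\ell$ is infinite and $r_k\to0$ along $K_\ell$. Since $\ell>0$, the numbers $s_k$ are finite. Hence $x^k$ converges to some $\bar x\in S$, and $\|x^k-\bar x\|\le s_k$.

By Theorem 23.8 and Corollary 23.7.1 in [16], the Slater condition gives
$$N_S(x)=N_C(x)+\operatorname{cone}\{\nabla g_i(x)\mid g_i(x)=0\}.$$
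A polyhedron has finitely many normal cones. So, along a subsequence of $K_\ell$, both $N=N_C(x^k)$ and $I=\{i\mid g_i(x^k)=0\}$ are constant. By (1), there are $\lambda_i^k\ge0$ and $\nu^k\in N$ such that
$$e^k=F(x^k)+\sum_{i\in I}\lambda_i^k\nabla g_i(x^k)+\nu^k$$
has norm $r_k$. Convexity gives $\langle\nabla g_i(x^k),\hat x-x^k\rangle\le g_i(\hat x)$ for $i\in I$. Therefore
$$\sum_{i\in I}\lambda_i^k|g_i(\hat x)|\le\langle F(x^k)-e^k,\hat x-x^k\rangle.\tag{3}$$
Thus the multipliers are bounded. Along a further subsequence, $\lambda_i^k\to\lambda_i$ and $\nu^k\to\nu\in N$, with
$$F(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)+\nu=0.\tag{4}$$
The graph of $N_S$ is closed, so $\bar x\in\bar S$. Then (3) gives $\sum_{i\in I}\lambda_i|g_i(\hat x)|\le M$.

Along the subsequence, $\sum_{i\in I}\lambda_i\nabla g_i(x^k)+\nu\in N_S(x^k)$. By (1) and (4),
$$r_k\le\Big(L+\sum_{i\in I}\lambda_iL_i\Big)\|x^k-\bar x\|\le\ell s_k.$$
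This contradicts $k\in K_\ell$. □

For the second criterion, let $S$ be a polyhedron and $E$ a nonempty face. We write $V_E$ for the subspace parallel to $\operatorname{aff}E$, and $Q_E$ and $\Pi_E$ for the orthogonal projections onto $V_E$ and $\operatorname{aff}E$. On $\operatorname{ri}E$ the cone $N_S(x)$ has a constant value $N_E$, which spans $V_E^\perp$. Two facts follow:

- If $P_S(y)\in\operatorname{ri}E$, then $P_S(y)=\Pi_E(y)$.
- The set $O_E=\operatorname{ri}E+\operatorname{ri}N_E$ is open in $\mathbb R^n$, and $P_S(O_E)=\operatorname{ri}E$.

For a $C^1$ mapping $F$ on $\mathbb R^n$, put $A_E(y)=Q_EDF(y)|_{V_E}$.

**Definition 3.** *A solution $\bar x\in\operatorname{ri}E$ is regular if $-F(\bar x)\in\operatorname{ri}N_E$ and $A_E(\bar x)$ is nonsingular.*

At a vertex, regularity means strong non-degeneracy: $-F(\bar x)\in\operatorname{int}N_S(\bar x)$.

## 3. Finite Convergence

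We begin with the weighted criterion.

**Theorem 3.** *Let $\bar S$ have defect $\ell$ relative to $\{x^k\}\subset S$. If $\ell=0$, put $w_k=1$. If $\ell>0$, assume that*
$$\|x^{k+1}-x^k\|\le t_kr_k\quad\text{for all }k,\tag{5}$$
*where $0\le t_k<1/\ell$, and put $w_k=\prod_{j<k}(1-\ell t_j)$. Then $\{x^k\}$ converges finitely if and only if*
$$\lim_{k\to\infty}r_k/w_k=0.\tag{6}$$

**Proof of Theorem 3.** (Necessity) If $x^k\in\bar S$, then $r_k=0$.

(Sufficiency) Since $0<w_k\le1$, condition (6) implies (2). By Definition 2, $K_\ell$ is finite, so $r_k\le\ell s_k$ for all $k\ge k_0$, say. This settles the case $\ell=0$.

Let $\ell>0$ and put $\varepsilon_k=\sup_{j\ge k}r_j/w_j$. Since $\ell t_jw_j=w_j-w_{j+1}$, (5) gives
$$s_k\le\varepsilon_k\sum_{j\ge k}t_jw_j\le\varepsilon_kw_k/\ell.$$
Thus $s_k$ is finite and $s_k/w_k\to0$. On the other hand, for $k\ge k_0$,
$$s_{k+1}\ge s_k-t_kr_k\ge(1-\ell t_k)s_k.$$
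So $\{s_k/w_k\}_{k\ge k_0}$ is nonnegative, nondecreasing and tends to zero. Hence $s_k=0$, and then $r_k=0$, for all $k\ge k_0$. □

Theorems 1 and 3 recover Theorem 4 in [1]. Theorems 2 and 3 give the following statement, which assumes neither sharpness nor monotonicity.

**Corollary 1.** *Let $F$, $S$ and $\ell$ be as in Theorem 2. A feasible sequence satisfying (5) with $t_k\equiv t\in(0,1/\ell)$ converges finitely if and only if $r_k=o((1-\ell t)^k)$.*

**Remark 2.** *For $\nu\in N_S(x)$ and $t\ge0$ we have $x=P_S(x+t\nu)$, so*
$$\|P_S(x-tu)-x\|\le t\operatorname{dist}(-u,N_S(x)).$$
*Hence the projection method with step sizes $t_k$ satisfies (5). For $L$-Lipschitz $F$, the extragradient method with step sizes $\tau_k$ satisfies (5) with $t_k=\tau_k(1+L\tau_k)$.*

The weight cannot be improved in general. For $S=\mathbb R$, $F(x)=\ell x$ with $\ell>0$, and $x^k=w_k$, condition (5) holds and $r_k=\ell w_k$, but no iterate is a solution.

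The restriction on the steps has an exact threshold for each problem. Let $\ell^*\in[0,\infty]$ be the supremum of $\limsup_k r(y^k)/\|y^k-\bar y\|$ over all sequences in $S$ with $\bar y\ne y^k\to\bar y$ and $r(y^k)\to0$. Put $\ell^*=0$ if there are none.

**Theorem 4.** *Let $F$ be arbitrary, let $t>0$, and consider the feasible sequences satisfying (5) with $t_k\equiv t$.*

*(a) If $\ell^*<\ell<1/t$, such a sequence converges finitely if and only if $r_k=o((1-\ell t)^k)$.*

*(b) If $\ell^*>1/t$, then for any positive numbers $w_k$ there is such a sequence that satisfies (6) and contains no solution.*

**Proof of Theorem 4.** (a) Suppose that $K_\ell$ is infinite and $r_k\to0$ along it. As in Theorem 2, $x^k\to\bar x$ and $r_k>\ell\|x^k-\bar x\|$ on $K_\ell$. Since $0<r_k\to0$ there, $x^k\ne\bar x$ for large $k\in K_\ell$. This contradicts $\ell>\ell^*$. So $\bar S$ has defect $\ell$, and Theorem 3 applies.

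(b) Choose $\ell\in(1/t,\ell^*)$ and $\bar y\ne y^k\to\bar y$ with $\ell\|y^k-\bar y\|<r(y^k)\to0$. Select a subsequence $\{x^k\}$ with
$$r(x^k)\le\frac{w_k}{k+1},\qquad\|x^{k+1}-\bar y\|\le(t\ell-1)\|x^k-\bar y\|.$$
Then $\|x^{k+1}-x^k\|\le t\ell\|x^k-\bar y\|\le tr_k$ and $r_k>0$ for all $k$. □

We now ask when the weight can be removed. From here on, $S$ is a polyhedron and $F:\mathbb R^n\to\mathbb R^n$ is real analytic.

An *explicit projection scheme* with step size $t>0$ is an iteration $x^{k+1}=\Psi(x^k)$, where $\Psi(x)=p^J$ and
$$p^0=x,\qquad p^j=P_S\Big(\sum_{i<j}\big[a_{ji}p^i-tb_{ji}F(p^i)\big]\Big),\quad j=1,\dots,J.\tag{7}$$
The coefficients are fixed, with $a_{ji}\ge0$, $\sum_ia_{ji}=1$ and $c_j:=\sum_ib_{ji}>0$. Every solution is a fixed point of $\Psi$. Define polynomials by
$$R_0=1,\qquad R_j(z)=\sum_{i<j}(a_{ji}-b_{ji}z)R_i(z),\qquad R=R_J.$$
By induction, $R(0)=1$ and $R'(0)<0$. The projection method has $R(z)=1-z$, and the extragradient method has $R(z)=1-z+z^2$. We call a solution $\bar x\in\operatorname{ri}E$ with $\dim E\ge1$ *attracting* if $\rho(R(tA_E(\bar x)))<1$.

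The first lemma is the classical identification property (compare [2]).

**Lemma 1.** *Let $\bar x\in\operatorname{ri}E$ be a regular solution. For $x$ near $\bar x$, all arguments of $P_S$ in (7) lie in $O_E$. Hence $\Psi(x)\in\operatorname{ri}E$, and $P_S$ may be replaced by $\Pi_E$. The derivative of $\Psi|_{\operatorname{aff}E}$ at $\bar x$ is $R(tA_E(\bar x))$, and $\bar x$ is an isolated solution.*

**Proof of Lemma 1.** At $x=\bar x$, all $p^j$ equal $\bar x$, and the $j$th argument is $\bar x-tc_jF(\bar x)\in O_E$. Continuity gives the first assertion. By the chain rule and induction, the derivative of $p^j$ along $V_E$ is $R_j(tA_E(\bar x))$.

A solution $x$ near $\bar x$ is fixed by $\Psi$. So it lies in $\operatorname{ri}E$ and satisfies $Q_EF(x)=0$. The inverse function theorem gives $x=\bar x$. □

**Lemma 2** (Theorem 5.1 in [17], in the form of Theorem 5 in [13])**.** *Let $\Phi$ be a $C^1$ map of a finite-dimensional affine space into itself, with $\Phi(\bar y)=\bar y$ and $\rho(D\Phi(\bar y))>1$. Then $\bar y$ has a neighborhood $U$ such that the points whose forward orbits stay in $U$ form a null set. The derivative need not be invertible.*

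We perturb the mapping by a translation and a tilt:
$$F_{v,q}(x)=F(x+v)+q.$$
Fix $x^0\in S$. For $\theta=(v,q,t)\in\mathbb R^{2n}\times(0,\infty)$, let $x^k(\theta)$ be the run of (7) for $VIP(F_{v,q},S)$. It is continuous in $\theta$. The next lemma shows that translations restore the directions that the projections collapse.

**Lemma 3.** *Let $E$ be a face with $\dim E\ge1$. Write $v=v'+v''$ with $v'\in V_E$ and $v''\in V_E^\perp$. Put $\eta=(v'',q,t)$ and $Y_\eta=\operatorname{aff}E+v''$. For almost every $\eta$ the following holds: for every null subset $W$ of $Y_\eta$, the set*
$$\{v'\in V_E\mid x^k(\theta)\in\operatorname{ri}E\text{ and }x^k(\theta)+v\in W\text{ for some }k\ge1\}$$
*is null in $V_E$.*

**Proof of Lemma 3.** Let $\omega=(E_1,\dots,E_{kJ})$ be a list of faces with $E_{kJ}=E$. Perform $k$ iterations from $x^0$ with the $i$th projection replaced by $\Pi_{E_i}$, and call the result $X_\omega(\theta)$. This formula defines an analytic map from the whole of $\mathbb R^{2n+1}$ into $\operatorname{aff}E$. Put
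$$G_\omega(v',\eta)=X_\omega(\theta)+v\in Y_\eta,\qquad\delta_\omega=\det\big(\mathrm{Id}_{V_E}+\partial_{v'}X_\omega\big).$$

At $t=0$ the map $X_\omega$ does not depend on $v$, so $\delta_\omega=1$ there. A real analytic function on $\mathbb R^{2n+1}$ that is not identically zero has a null zero set [18]. There are countably many lists $\omega$. By Fubini's theorem, for almost every $\eta$, each $\delta_\omega(\cdot,\eta)$ vanishes only on a null set.

Fix such an $\eta$. The set where $\delta_\omega(\cdot,\eta)\ne0$ is covered by countably many open sets on which $G_\omega(\cdot,\eta)$ is a diffeomorphism onto its image. Hence $G_\omega(\cdot,\eta)^{-1}(W)$ is null.

Finally, if $x^k(\theta)\in\operatorname{ri}E$, then $x^k(\theta)=X_\omega(\theta)$, where $\omega$ lists the faces whose relative interiors contain the successive projected points. So the set in the statement lies in a countable union of null sets. □

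**Theorem 5.** *Let $S$ be a polyhedron and $F$ real analytic on $\mathbb R^n$. Fix a scheme (7) and $x^0\in S$. For almost every $(v,q,t)$ the following holds. If the run for $VIP(F_{v,q},S)$ is bounded and satisfies (2), then it converges to a regular solution $\bar x$, and exactly one of these cases occurs:*

*(a) $\bar x$ is a strongly non-degenerate vertex, and $x^k=\bar x$ for all large $k$;*

*(b) $\bar x$ is an attracting non-vertex solution, and no iterate is a solution.*

**Proof of Theorem 5.** *Step 1: regularity.* This is the standard application of Sard's theorem (compare [19]). Fix $v$ and a face $E$, and define
$$h:\operatorname{aff}E\times V_E^\perp\to\mathbb R^n,\qquad h(x,\nu)=-F(x+v)-\nu.$$
Its domain has dimension $n$, and $(x,\nu)$ is a critical point exactly when $A_E(x+v)$ is singular. Suppose $VIP(F_{v,q},S)$ has a non-regular solution in $\operatorname{ri}E$. Then $q$ is a critical value of $h$, or it lies in the image of the null set $\operatorname{aff}E\times(N_E\setminus\operatorname{ri}N_E)$. Such $q$ form a null set.

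The exceptional pairs $(v,q)$ form a Borel set, since it is the projection of a $\sigma$-compact set of triples $(v,q,x)$. By Fubini's theorem, the set $\Theta_0$ of parameters for which all solutions are regular is Borel and has null complement. For $\theta\in\Theta_0$, the solution set is closed and, by Lemma 1, discrete.

*Step 2: convergence.* Let $\theta\in\Theta_0$, and let the run be bounded and satisfy (2). Since the graph of $N_S$ is closed, its accumulation points are solutions. They are therefore finite in number and fixed by $\Psi$. Continuity of $\Psi$ gives $\|x^{k+1}-x^k\|\to0$, so there is only one accumulation point $\bar x$. If it is a vertex, Lemma 1 gives (a).

For a face $E$ with $\dim E\ge1$, consider the $\theta\in\Theta_0$ whose run converges to a solution $\bar x\in\operatorname{ri}E$. Among them, define:

- $\mathcal B_1$: those with $\rho(R(tA_E(\bar x+v)))=1$;
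- $\mathcal B_2$: those for which this spectral radius exceeds $1$, or some iterate is a solution.

Both sets are Borel, because the iterates are continuous in $\theta$ and their limit is a Borel function on a Borel set. It remains to prove that both are null.

*Step 3: the set $\mathcal B_1$.* Fix $(v,q)$ for which all solutions are regular. There are countably many solutions $\bar x\in\operatorname{ri}E$, and each eigenvalue $\lambda$ of $A_E(\bar x+v)$ is nonzero. So $|R(t\lambda)|^2$ is a nonconstant polynomial in the real variable $t$, and it equals $1$ for finitely many $t$. Hence each $t$-section of $\mathcal B_1$ is countable, and $\mathcal B_1$ is null.

*Step 4: the set $\mathcal B_2$.* Fix $\eta$ as in Lemma 3. Define $\Phi_\eta:Y_\eta\to Y_\eta$ by $\Phi_\eta(y)=p^J$, where
$$p^0=y,\qquad p^j=\sum_{i<j}\big[a_{ji}p^i-tb_{ji}Q_E(F(p^i)+q)\big].$$
Let $Z$ be the set of $\bar y\in Y_\eta$ such that $Q_E(F(\bar y)+q)=0$ and $A_E(\bar y)$ is nonsingular. Its points are isolated, so it is countable. Each $\bar y\in Z$ is fixed by $\Phi_\eta$, and $D\Phi_\eta(\bar y)=R(tA_E(\bar y))$.

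Let $W$ be the union of $Z$ and the null sets supplied by Lemma 2 at those $\bar y\in Z$ with $\rho(D\Phi_\eta(\bar y))>1$. Then $W$ is null in $Y_\eta$ and *does not depend on $v'$*.

Let $(v',\eta)\in\mathcal B_2$. By Lemma 1 and $\sum_ia_{ji}=1$, for all large $k$ we have $x^k\in\operatorname{ri}E$ and
$$x^{k+1}+v=\Phi_\eta(x^k+v).$$
Moreover, $x^k+v\to\bar x+v\in Z$. If the spectral radius exceeds $1$, then $x^k+v\in W$ for large $k$, by Lemma 2. If some iterate is a solution, then the run is eventually constant, and $x^k+v\in Z\subset W$ for large $k$.

By Lemma 3, the $v'$-section of $\mathcal B_2$ is null. This holds for almost every $\eta$, so $\mathcal B_2$ is null. □

We can now characterize the problems for which (2) is generically the correct criterion.

**Theorem 6.** *Let $S$, $F$ and the scheme be as in Theorem 5, and let $\mathcal T\subset(0,\infty)$ be an open interval. The following are equivalent.*

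*(a) For every $x^0\in S$ and almost every $(v,q,t)\in\mathbb R^{2n}\times\mathcal T$, the run converges finitely if and only if it is bounded and satisfies (2).*

*(b) $\rho(R(tA_E(y)))\ge1$ for all $t\in\mathcal T$, all $y\in\mathbb R^n$ and all faces $E$ with $\dim E\ge1$.*

**Proof of Theorem 6.** (Sufficiency of (b)) A finitely convergent run is eventually constant, so it is bounded and satisfies (2). The converse follows from Theorem 5, since (b) excludes attracting non-vertex solutions.

(Necessity of (b)) Suppose $\rho(R(t_0A_E(y)))<\gamma<1$ for some $t_0\in\mathcal T$, $y$ and $E$. Since $R(0)=1$, the map $A_E(y)$ is nonsingular. Choose $x^0\in\operatorname{ri}E$ and $\nu\in\operatorname{ri}N_E$, and put
$$\theta_0=(y-x^0,\,-F(y)-\nu,\,t_0).$$
For this parameter, $x^0$ is a regular solution. Give $V_E$ a norm in which $R(t_0A_E(y))$ has operator norm less than $\gamma$.

By Lemma 1 and joint continuity, there are a closed ball $U\subset\operatorname{ri}E$ about $x^0$ and a neighborhood of $\theta_0$ on which all arguments of the projections lie in $O_E$ and $\Psi:U\to\operatorname{aff}E$ is $\gamma$-Lipschitz. Since $\Psi(x^0)=x^0$ at $\theta_0$, shrinking the neighborhood gives $\Psi(U)\subset U$.

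After shrinking it again, the implicit function theorem gives $\bar x(\theta)\in U$ with $Q_EF_{v,q}(\bar x(\theta))=0$. By continuity, we may also assume $-F_{v,q}(\bar x(\theta))\in\operatorname{ri}N_E$. This point is a solution, so it is the fixed point of the contraction. The run stays in $U$ and converges to it, and
$$r_k\le\|F_{v,q}(x^k)-F_{v,q}(\bar x(\theta))\|\to0.$$
The limit is not a vertex. By Theorem 5, for almost every $\theta$ in the neighborhood the run does not converge finitely. Thus (a) fails. □

For the most common feasible sets, condition (b) reduces to a sign condition along the edges, that is, the one-dimensional faces.

**Corollary 2.** *Let $S$ be a product of compact intervals, closed half-lines and standard simplices, and let $F$ be real analytic on $\mathbb R^n$. For the projection method and $\mathcal T=(0,\infty)$, statement (a) of Theorem 6 holds if and only if*
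$$\langle DF(y)e,e\rangle\le0\quad\text{for all }y\in\mathbb R^n\text{ and all edge directions }e\text{ of }S.\tag{8}$$
*For $S=\mathbb R^n_+$, this says that $\partial F_i/\partial x_i\le0$ for all $i$.*

**Proof of Corollary 2.** If (8) fails for an edge $E$, then some $A_E(y)$ is a positive scalar $a$, and $|1-ta|<1$ for small $t$.

Conversely, assume (8). For a face of a standard simplex with vertices $e_1,\dots,e_m$, the projector onto the parallel subspace is $\frac1m\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top$. Hence, for every face $E$ of $S$, we can write $Q_E=\sum_e\beta_eee^\top$ with $\beta_e\ge0$ and edge directions $e$. It follows that
$$\operatorname{tr}A_E(y)=\sum_e\beta_e\langle DF(y)e,e\rangle\le0.$$
If $\dim E\ge1$, some eigenvalue $\lambda$ therefore has $\operatorname{Re}\lambda\le0$, and $|1-t\lambda|\ge1$. Theorem 6 gives both directions. □

In a finite game, $S$ is the product of the players' strategy simplices and $F_i=-\nabla_{x_i}u_i$, where $u_i$ is the expected payoff of player $i$. The solutions are the Nash equilibria.

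**Corollary 3.** *Fix the numbers of players and actions, a starting point $x^0\in S$, and a step size $t_0>0$. For almost every payoff array, the projection method converges finitely if and only if (2) holds. In that case its limit is a strict pure Nash equilibrium.*

**Proof of Corollary 3.** Let $\mathcal F$ be the finite-dimensional space of mappings whose $i$th block is independent of $x_i$ and affine in each other block separately. Every $F\in\mathcal F$ satisfies (8) with equality. The space contains the constants, and translations act on it as linear bijections.

Let $\mathcal B\subset\mathcal F$ consist of the mappings whose run with step $t_0$ satisfies (2) but does not stop at a strongly non-degenerate vertex. This set is Borel, because the iterates are continuous in $F$ and $r$ is lower semicontinuous in $(x,F)$.

The run for $F_{v,q}$ with step $t$ is the run for $(t/t_0)F_{v,q}$ with step $t_0$. By Theorem 5 and Corollary 2, for each $F\in\mathcal F$ we have $(t/t_0)F_{v,q}\notin\mathcal B$ for almost every $\theta$. By Fubini's theorem, there is a $\theta$ for which this holds for almost every $F$. Since $F\mapsto(t/t_0)F_{v,q}$ is an affine bijection, $\mathcal B$ is null.

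On $S$, each $F\in\mathcal F$ agrees with the mapping of exactly one game, whose payoffs are read off from $-F$ at the vertices. This defines a linear surjection from $\mathcal F$ onto the payoff arrays. The exceptional games have preimage $\mathcal B$, so they form a null set. Finally, the strongly non-degenerate vertices are exactly the strict pure equilibria. □

The exceptional problems in these results cannot be removed by choosing the starting point and the step size at random.

**Example 2.** *Let $S=[0,1]^3$ and*
$$F(x)=\big(x_2+x_3-\tfrac12,\ x_1+x_3-\tfrac12,\ 1\big).$$
*Condition (8) holds. The solutions $(0,1,0)$, $(1,0,0)$ and $(\frac12,\frac12,0)$ are all regular.*

*Apply the projection method with $0<t<1$, $x_3^0>\frac34$ and $x_1^0,x_2^0<\frac t4$. The first step sends the first two coordinates to $0$. From then on they have a common value $\xi_k$, and*
$$\xi_{k+1}=\max\{0,(1-t)\xi_k+\tfrac t2-tx_3^k\}<\tfrac12.$$
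*For large $k$ we have $x_3^k=0$ and $\frac12-\xi_{k+1}=(1-t)(\frac12-\xi_k)$. So (2) holds, but the convergence is not finite.*

**Remark 3.** *Suppose a problem has a regular solution $\bar x\in\operatorname{ri}E$ with $\dim E\ge1$. Every sequence in $\operatorname{ri}E\setminus\{\bar x\}$ tending to $\bar x$ satisfies (2) without converging finitely. So no sharpness condition can make the criterion valid for all feasible sequences. By the implicit function theorem, this is the situation in Example 2 for all small $(v,q)$. Nevertheless, by Corollary 2, the criterion holds for the projection method from any given starting point, for almost all these $(v,q)$ and almost all $t$.*

## 4. Conclusions

The finite convergence theorem under augmented weak sharpness is the case $\ell=0$ of a weighted criterion. That criterion covers every Lipschitz problem on a polyhedron, and the smoothly constrained problems of Theorem 2, for sequences satisfying (5) with $\ell t_k<1$. The weight cannot be improved in general, and no weight works for step bounds above $1/\ell^*$.

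For analytic mappings on polyhedra and explicit schemes with constant step size, the unweighted criterion is valid for almost all bounded runs exactly under the spectral condition of Theorem 6. These results do not assert that a run satisfies (2). Our proof of the generic criterion does not cover curved feasible sets, non-analytic mappings, adaptive step sizes or methods with memory.
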